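\documentclass[a4paper,twoside,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\N}{\mathscr{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title[Which social graphs lead a group to its target?]{Leader-Follower dynamics:\\ which social graphs lead a group to its target?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Leader-Follower model of \cite{Li}, each leader repeatedly mixes the target of its group with the average of its own opinion and those of its social neighbors within its confidence threshold. A group is known to reach its target if, infinitely often, all its members simultaneously give the target a weight bounded away from zero. We let them act at different times and assume only that, for each leader, the weights given to the target have infinite sum.

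We determine the constant directed social graphs on which this forces a consensus equal to the target for all dimensions, individual thresholds and initial opinions. They are the graphs with no cycle of one-way edges and no two vertices each of which is reached from the other by a path avoiding its own social neighbors. On every other graph, suitable weights and initial opinions, with at most two different thresholds, make opinions on the line oscillate forever. Under the same assumption on the weights, the target is also reached on time-varying undirected social graphs, and on every constant social graph if the threshold is common and the weights tend to zero. We give corresponding sufficient conditions for followers to approach the convex hull of the targets.
\end{abstract}

\maketitle

\section{Introduction}
The Leader-Follower model adds target opinions to the Hegselmann-Krause model \cite{HK02}. It was proposed and simulated in \cite{Zhao} for two leader groups on an interval. Li \cite{Li} extended it to any number of leader groups, opinions in $\R^d$, a social relationship and degrees that vary over time. We study this extension.

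Individual $i$ has opinion $x_i(t)\in\R^d$ at time $t$ and confidence threshold $\epsilon_i>0$. The norm is Euclidean. The social graph $G(t)=(V,E(t))$ is directed and has no loops, and $j$ is a \emph{social neighbor} of $i$ if $(i,j)\in E(t)$. We say that $i$ \emph{hears} $j$ at time $t$ if $j=i$, or if $(i,j)\in E(t)$ and $\norm{x_i(t)-x_j(t)}\leq\epsilon_i$. Let $\N_i^S(t)$ be the set of members of $S$ that $i$ hears, and let $\bar x_i^S(t)$ be their average opinion. A leader group $L$ with target $g$ evolves by
\begin{equation}\label{leader}
x_i(t+1)=\alpha_i(t)\,\bar x_i^L(t)+(1-\alpha_i(t))\,g,\qquad i\in L,
\end{equation}
with degrees $\alpha_i(t)\in[0,1]$. Given leader groups $L_1,\ldots,L_m$ with targets $g_1,\ldots,g_m$, the follower group $F$ evolves by
\begin{equation}\label{follower}
x_i(t+1)=(1-\beta_i(t))\,\bar x_i^F(t)+\sum_{k=1}^m\beta_i^k(t)\,\bar x_i^{L_k}(t),\qquad i\in F.
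\end{equation}
Here $\beta_i^k(t)\geq0$, $\beta_i(t)=\sum_k\beta_i^k(t)\leq1$, and $\beta_i^k(t)=0$ if $\N_i^{L_k}(t)=\emptyset$. Our arguments are deterministic, so they apply to each realization when the data are random.

By \cite[Theorem 1]{Li}, all leaders converge to $g$ if $\liminf_{t\to\infty}\max_{i\in L}\alpha_i(t)<1$, whatever the social graph. This condition requires coordination, since all leaders must turn to the target at the same times. We replace it by a condition on each leader separately. Call the degrees \emph{persistent} if
\begin{equation}\label{persistent}
\sum_{t\geq0}(1-\alpha_i(t))=\infty\quad\text{for all } i\in L.
\end{equation}
Persistence takes an isolated leader to the target, and essentially nothing weaker does. Indeed, if leader $i$ has positive degrees and a finite sum, starts far enough away, and all others start at $g$, then $i$ never approaches $g$. Our question is the following.
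\begin{quote}
Suppose that each leader, left alone, would reach the common target. On which social graphs must they reach it together?
\end{quote}

The closest earlier work concerns the truth seekers of Hegselmann and Krause \cite{HK06}. Kurz and Rambau \cite{KR} and Chazelle \cite{Ch} proved that, under a common threshold, individuals whose attraction to the truth stays bounded away from zero converge to it. Proskurnikov, Calafiore and Cao \cite{PCC} treat this model through a convergence theorem for averaging inequalities. All these results use reciprocity of the interactions, which one-way social edges and unequal thresholds both destroy. Without a target, unequal thresholds allow only partial convergence results, such as \cite{SY}, and can produce periodic orbits \cite{ET}. Stability conditions for time-varying Friedkin-Johnsen systems \cite{PTCF} are imposed on the sequence of influence matrices, which in \eqref{leader} depends on the trajectory. Finally, it is classical that switching between directed graphs at longer and longer intervals can prevent consensus \cite{BHOT,Mo}. Our counterexamples borrow the idea of long phases with summable losses. Their social graphs are constant, however, so the opinions themselves have to do the switching.

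The answer is stated in the following terms. Paths and cycles are directed and have distinct vertices.
\begin{itemize}
\item An edge $(i,j)$ is \emph{one-way} if $(j,i)$ is not an edge. A \emph{one-way cycle} is a cycle of one-way edges.
\item A path from $i$ to $j\neq i$ is \emph{blind} if none of its vertices is a social neighbor of $j$. We write $i\rhd j$ if there is such a path.
\item Two vertices form a \emph{blind pair} if $i\rhd j$ and $j\rhd i$.
\end{itemize}
The individuals on a blind path to $j$ can copy the opinion of $j$ without disturbing it. A one-way edge is a blind path, and the last edge of any blind path is one-way.

\section{Main results}
Theorem~\ref{Thm:graphs} answers the question for constant social graphs and individual thresholds. There are exactly two obstructions. Either one lets the leaders pass an opinion from member to member, each turning to the target only after another has taken the opinion over.

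\begin{theorem}\label{Thm:graphs}
Let the social graph on $L$ be a constant graph $G$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every dimension and target, all positive thresholds, all initial opinions and all persistent degrees, every opinion in \eqref{leader} converges to $g$.
\item[(ii)] For all such data, every opinion in \eqref{leader} converges.
\item[(iii)] $G$ has neither a one-way cycle nor a blind pair.
\end{enumerate}
If (iii) fails, then (ii) fails with $d=1$ and at most two different thresholds. A common threshold suffices if some cycle of $G$ splits into consecutive blind paths, in particular if $G$ has a one-way cycle.
\end{theorem}

Condition (iii) can be tested in polynomial time: to find all $i\rhd j$, delete the social neighbors of $j$ and search backward from $j$. It holds if every strongly connected component is undirected, and also if all one-way edges end at the same vertex. Two one-way edges can already violate it. Add $(3,1)$ and $(3,5)$ to the undirected path $1,2,3,4,5$. Then the paths $5,4,3,1$ and $1,2,3,5$ are blind. Deleting either new edge, or adding its reverse, restores (iii).

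The counterexamples for general graphs use degrees tuned to the initial opinions. Theorem~\ref{Thm:example} shows that the phenomenon does not depend on such tuning. In it, every leader adopts the target outright a quarter of the time.

\begin{theorem}\label{Thm:example}
Let $G$ be the directed cycle on four vertices, $d=1$, $g=0$ and $\epsilon_i=1$ for all $i$. There are degrees $\alpha_i(t)\in\{0,1/2,1\}$ such that $\{t:\alpha_i(t)=0\}$ has density $1/4$ for each $i$ and, for every $x(0)\in[3/2,7/4]^4$,
$$\liminf_{t\to\infty}x_i(t)=0\quad\text{and}\quad\limsup_{t\to\infty}x_i(t)\geq5/4\quad\text{for all } i.$$
\end{theorem}

Theorem~\ref{Thm:sufficient} shows that avoiding the target requires one-way edges even if the social graph varies, and that on a constant graph it requires jumps. In particular, it is impossible on a constant graph if all thresholds exceed $2\max_i\norm{x_i(0)-g}$. The oscillations above are therefore caused by bounded confidence.

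\begin{theorem}\label{Thm:sufficient}
Assume that the degrees are persistent. Then every opinion in \eqref{leader} converges to $g$ in each of the following cases.
\begin{enumerate}
\item[(i)] The social graph on $L$, which may vary, is undirected after some time.
\item[(ii)] The social graph on $L$ is constant after some time, and
$$\limsup_{t\to\infty}\max_{i\in L}\norm{x_i(t+1)-x_i(t)}<\min_{i\in L}\epsilon_i.$$
\item[(iii)] The social graph on $L$ is constant after some time, all leaders have the same threshold $\epsilon$, and
$$\max_{i\in L}\norm{x_i(0)-g}\cdot\limsup_{t\to\infty}\max_{i\in L}(1-\alpha_i(t))<\epsilon/|L|.$$
\end{enumerate}
The last inequality holds in particular if $\alpha_i(t)\to1$ for all $i\in L$.
\end{theorem}

A follower is attracted only by leaders that it hears, so it never moves farther than its threshold in one step. For this reason, case (b) of Theorem~\ref{Thm:followers} allows every constant graph without requiring small degrees. Theorem 3 of \cite{Li}, by comparison, assumes constant degrees, so that every follower listens to the leaders at every step.

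\begin{theorem}\label{Thm:followers}
Assume that every leader converges to the target of its group, that $\sum_{t\geq0}\beta_i(t)=\infty$ for all $i\in F$, and that one of the following holds.
\begin{enumerate}
\item[(a)] After some time, the social graph on $F$ is constant and has neither a one-way cycle nor a blind pair.
\item[(b)] The social graph on $F$ is constant after some time, all followers have the same threshold, and $\limsup_{t\to\infty}\beta_i(t)<1$ for all $i\in F$.
\item[(c)] The social graph on $F$ is undirected after some time.
\end{enumerate}
Then the distance from each follower's opinion to the convex hull of $g_1,\ldots,g_m$ tends to zero. If moreover there are constants $\lambda_k$ with $\beta_i^k(t)=\lambda_k\beta_i(t)$ for all $i$, all $k$ and all large $t$, then every follower converges to $\sum_k\lambda_kg_k$. The common threshold in (b) cannot be omitted.
\end{theorem}

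We leave open the analogue of Theorem~\ref{Thm:graphs} in which only a common threshold is allowed. The graphs it leaves undecided are those that have a blind pair but no cycle splitting into blind paths.

\section{The leader group model}
Throughout this section, $n=|L|$ and we drop the superscript $L$. We first show that the two obstructions account for all cycles of the relation $\rhd$.

\begin{lemma}\label{lemma:acyclic}
Assume that $G$ has neither a one-way cycle nor a blind pair. Then every nonempty set $S$ of vertices contains a vertex $k$ such that $k\rhd i$ for no $i\in S$.
\end{lemma}

\begin{proof}
Otherwise there is a closed chain $h=h_0\rhd h_1\rhd\cdots\rhd h_r=h$. Among all closed chains in $G$ and all choices of their blind paths, take one with the fewest edges in total. Not all its paths are single edges, since $G$ has no one-way cycle. After a rotation, the last path, from $h_{r-1}$ to $h$, has at least two edges.

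Join the paths into a closed walk from $h$ to $h$. Its second vertex is a social neighbor of $h$. Let $w$ be the last occurrence of a social neighbor of $h$ on the walk, and let $h_a$ be the first of $h_1,\ldots,h_r$ whose position is strictly after $w$. The last path is blind, so $a\leq r-1$, and then $h_a\neq h$ by minimality. The part of the walk from $h_a$ to $h$ contains no social neighbor of $h$. Hence $h_a\rhd h$.

This part has at least two edges. If $(h_a,h)$ were an edge, it would be one-way and could replace that part, contradicting minimality. So $h$ is not a social neighbor of $h_a$. Now go from $h$ to $w$ by one edge, and continue to $h_a$ along the blind path from $h_{a-1}$ to $h_a$. This walk contains no social neighbor of $h_a$, so $h\rhd h_a$. Thus $h$ and $h_a$ form a blind pair, a contradiction.
\end{proof}

To cover followers as well, we prove convergence for moving targets:
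\begin{equation}\label{moving}
x_i(t+1)=\alpha_i(t)\bar x_i(t)+(1-\alpha_i(t))\gamma_i(t),\qquad \dist(\gamma_i(t),K)\to0,\qquad i\in L,
\end{equation}
where $K\subset\R^d$ is nonempty, compact and convex. The plan is to find a set of individuals that returns to an extreme opinion and to follow it backward in time. Lemmas~\ref{lemma:step}--\ref{lemma:backward} are proved under the following hypothesis.
\begin{enumerate}
\item[(H)] The opinions satisfy \eqref{moving} with persistent degrees, and $\dist(x_i(t),K)$ does not tend to zero for some $i$.
\end{enumerate}

Assume (H). The opinions are bounded, so one of them has a limit point outside $K$. Choose a closed ball that excludes this point and contains $K$ in its interior. Take its center as the origin, and let $\rho$ be its radius. We discard an initial period so that $\norm{\gamma_i(t)}\leq\rho$ for all $i$ and $t$. Then
$$R_t=\rho\vee\max_{i\in L}\norm{x_i(t)}$$
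is nonincreasing, with a limit $Z>\rho$, and some opinion has a limit point $p$ with $\norm p=Z$. Put
$$z_i(t)=\langle x_i(t),p\rangle/Z,\qquad \bar z_i(t)=\langle\bar x_i(t),p\rangle/Z,\qquad c=(Z-\rho)/2.$$
Note that $z_i(t)\leq R_t$. A nonempty set $C\subset L$ is \emph{$\delta$-high} at time $t$ if $z_i(t)>Z-\delta$ for all $i\in C$. It is \emph{extreme} if $\min_{i\in C}z_i(T_l)\to Z$ along some sequence $T_l\to\infty$. Nonempty subsets of extreme sets are extreme, and some singleton is extreme by the choice of $p$.

\begin{lemma}\label{lemma:step}
Assume (H). If $z_i(t+1)>Z-c$, then
\begin{equation}\label{cost}
\bar z_i(t)\geq z_i(t+1)+c\,(1-\alpha_i(t)).
\end{equation}
Moreover, for every $\eta>0$ there are $\delta>0$ and $s$ such that, for $t\geq s$,
$$z_i(t+1)>Z-\delta\quad\text{implies}\quad\norm{x_j(t)-p}<\eta\ \text{ for all } j\in\N_i(t).$$
\end{lemma}

\begin{proof}
We have $z_i(t+1)\leq\alpha_i(t)\bar z_i(t)+(1-\alpha_i(t))\rho$. If $z_i(t+1)>Z-c=\rho+c$, this forces $\bar z_i(t)\geq z_i(t+1)>\rho+c$. Hence
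$$\bar z_i(t)-z_i(t+1)\geq(1-\alpha_i(t))(\bar z_i(t)-\rho)\geq c\,(1-\alpha_i(t)).$$

Let $\delta<c$, and take $s$ with $R_s\leq Z+\delta$. Suppose that $t\geq s$ and $z_i(t+1)>Z-\delta$. The numbers $z_j(t)$, $j\in\N_i(t)$, are at most $Z+\delta$ and have average above $Z-\delta$. So each exceeds $Z-2n\delta$, and
$$\norm{x_j(t)-p}^2=\norm{x_j(t)}^2-2Zz_j(t)+Z^2\leq(4n+2)Z\delta+\delta^2.$$
This is less than $\eta^2$ for small $\delta$.
\end{proof}

Call an extreme set $C$ \emph{saturated} if $C\cup\{j\}$ is not extreme whenever $j\notin C$ is a social neighbor of a member of $C$ at infinitely many times.

\begin{lemma}\label{lemma:saturated}
Assume (H) and let $C$ be saturated. There are $\delta>0$ and $s$ such that, if $t\geq s$ and $C$ is $\delta$-high at time $t+1$, then
\begin{equation}\label{closed}
\N_i(t)=\{i\}\cup\{j\in C:(i,j)\in E(t)\}\quad\text{for all } i\in C.
\end{equation}
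\end{lemma}

\begin{proof}
Apply Lemma~\ref{lemma:step} with $\eta=\min_i\epsilon_i/2$. Since $i\in\N_i(t)$, all members of $C$ are within $\eta$ of $p$ at time $t$. So the right side of \eqref{closed} is contained in the left.

Suppose that the other inclusion fails for every $\delta$ and $s$. By finiteness, there are $i\in C$, $j\notin C$ and times $t_l\to\infty$ with $j\in\N_i(t_l)$ and $\min_{k\in C}z_k(t_l+1)\to Z$. By Lemma~\ref{lemma:step}, the opinions of all members of $C\cup\{j\}$ tend to $p$ along $(t_l)$. This contradicts saturation.
\end{proof}

A \emph{mean} on $\R^C$ is a function $\Phi$ such that $\Phi(\lambda\one)=\lambda$ for all real $\lambda$ and, for some $\mu>0$,
$$\Phi(z')-\Phi(z)\geq\mu\sum_{i\in C}(z_i'-z_i)\quad\text{whenever } z'\geq z \text{ coordinatewise}.$$
When $\Phi$ is applied to $z(t)$ or $\bar z(t)$, only the coordinates in $C$ are used.

\begin{lemma}\label{lemma:backward}
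Assume (H). Let $C$ be extreme along $(T_l)$ and let $\Phi$ be a mean on $\R^C$. For all $\delta>0$ and $s$, there are $l$ and $s\leq t<T_l$ such that $C$ is $\delta$-high at times $t+1,\ldots,T_l$ and $\Phi(\bar z(t))>\Phi(z(t))$.
\end{lemma}

\begin{proof}
Suppose that this fails for some $\delta$ and $s$. It then fails for smaller $\delta$ and larger $s$, so we may assume $\delta<c$ and $R_s\leq Z+\mu\delta/2$. If $t\geq s$ and $C$ is not $\delta$-high at time $t$, comparison with $R_t\one$ gives $\Phi(z(t))\leq R_t-\mu\delta\leq Z-\mu\delta/2$. Thus, for $t\geq s$,
\begin{equation}\label{high}
\Phi(z(t))>Z-\mu\delta/2
\end{equation}
implies that $C$ is $\delta$-high at time $t$.

For large $l$, \eqref{high} holds at time $T_l$. Suppose that it holds at times $t+1,\ldots,T_l$, where $t\geq s$. Our supposition and \eqref{cost} give
$$\Phi(z(t))\geq\Phi(\bar z(t))\geq\Phi(z(t+1))+\mu c\sum_{i\in C}(1-\alpha_i(t)),$$
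so \eqref{high} also holds at time $t$. By backward induction, the last display holds for all $s\leq t<T_l$. Summing,
$$\mu c\sum_{t=s}^{T_l-1}\sum_{i\in C}(1-\alpha_i(t))\leq\Phi(z(s))-\Phi(z(T_l))\leq\mu\delta.$$
Letting $l\to\infty$ contradicts \eqref{persistent}.
\end{proof}

The \emph{averaging matrix} $A$ of a graph on $C\subset L$ replaces each $z_i$ by the average over $i$ and its social neighbors in that graph. The mean in part (ii) below is a discrete-time version of the weighted sums of sorted values of Hendrickx and Tsitsiklis \cite{HT}.

\begin{lemma}\label{lemma:means}
(i) For each strongly connected graph on $C$, there is a mean with $\Phi(Az)=\Phi(z)$ for all $z$.

(ii) There is one mean with $\Phi(Az)\leq\Phi(z)$ for all $z$ and all undirected graphs on $C$.
\end{lemma}

\begin{proof}
For (i), take $\Phi(z)=\sum_i\nu_iz_i$, where $\nu$ is the positive stationary distribution of the irreducible stochastic matrix $A$.

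For (ii), let $\omega_1,\ldots,\omega_{|C|}$ be proportional to $n^{-1},\ldots,n^{-|C|}$ and have sum one. Put $\Phi(z)=\sum_l\omega_lz_{(l)}$, where $z_{(1)}\geq z_{(2)}\geq\cdots$ are the sorted coordinates. This is the maximum of the weighted sums over all assignments of the weights to the coordinates. Hence $\Phi$ is a mean, and it is subadditive and positively homogeneous.

Let $S\subset C$. If no edge leaves $S$, then $A\one_S=\one_S$. Otherwise $(A\one_S)_i\leq1-1/n$ for some $i\in S$ and for all $i\notin S$, so that
$$\Phi(A\one_S)\leq\sum_{l<|S|}\omega_l+(1-1/n)\sum_{l\geq|S|}\omega_l\leq\sum_{l\leq|S|}\omega_l=\Phi(\one_S).$$
Write $z=\lambda\one+\sum_l\lambda_l\one_{S_l}$ with $\lambda_l\geq0$ and nested sets $S_l$. Then
$$\Phi(Az)\leq\lambda+\sum_l\lambda_l\Phi(A\one_{S_l})\leq\lambda+\sum_l\lambda_l\Phi(\one_{S_l})=\Phi(z).$$
\end{proof}

\begin{lemma}\label{lemma:convergence}
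Assume \eqref{moving} with persistent degrees. Then $\dist(x_i(t),K)\to0$ for all $i\in L$ if, after some time, the social graph is
\begin{enumerate}
\item[(a)] constant, with neither a one-way cycle nor a blind pair, or
\item[(b)] constant, and $\limsup_t\max_i\norm{x_i(t+1)-x_i(t)}<\min_i\epsilon_i$, or
\item[(c)] undirected.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (H). We may suppose that the condition on the graph holds from time zero.

In case (c), let $C$ be a maximal extreme set, which is saturated. By Lemmas~\ref{lemma:saturated} and~\ref{lemma:means}(ii), there are a mean $\Phi$, $\delta>0$ and $s$ such that $\Phi(\bar z(t))\leq\Phi(z(t))$ whenever $t\geq s$ and $C$ is $\delta$-high at time $t+1$. This contradicts Lemma~\ref{lemma:backward}.

In cases (a) and (b), let $S$ be the set of all $i$ such that $\{i\}$ is extreme, and fix $k\in S$. Let $C$ be maximal among the extreme sets that contain $k$ and whose vertices can all be reached from $k$ inside the set. Adding a social neighbor of a member preserves reachability, so $C$ is saturated. Let $D$ be a strongly connected component of the graph induced on $C$ with no edge from $D$ to $C\setminus D$. Let $\Phi$ be the mean that Lemma~\ref{lemma:means}(i) gives for the graph induced on $D$.

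In case (a), choose $k\in S$ as in Lemma~\ref{lemma:acyclic}. Suppose that $k\notin D$. Follow a path in $C$ from $k$ until it first enters $D$, at a vertex $i$. Its other vertices lie in $C\setminus D$, so they are not social neighbors of $i$. Thus $k\rhd i$ with $i\in S$, contrary to the choice of $k$. Hence $k\in D$, and $C=D$ by reachability. By Lemma~\ref{lemma:saturated}, there are $\delta$ and $s$ such that $\Phi(\bar z(t))=\Phi(z(t))$ whenever $t\geq s$ and $C$ is $\delta$-high at time $t+1$. This contradicts Lemma~\ref{lemma:backward}.

In case (b), let $C$ be extreme along $(T_l)$. After discarding finitely many terms, Lemma~\ref{lemma:saturated} gives
\begin{equation}\label{last}
\N_i(T_l-1)=\{i\}\cup\{j\in D:(i,j)\in E\}\quad\text{for all } i\in D.
\end{equation}
Let $\epsilon=\min_i\epsilon_i$. Choose $\eta>0$ and $s$ so that all steps from time $s$ on have length at most $\epsilon-2\eta$. Take $\delta$ from Lemma~\ref{lemma:step} for this $\eta$, and enlarge $s$ accordingly.

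We claim that $\N_i(t)=\N_i(t+1)$ if $t\geq s$ and $\{i\}$ is $\delta$-high at times $t+1$ and $t+2$. Indeed, $x_i$ is within $\eta$ of $p$ at both times $t$ and $t+1$. If $i$ hears $j$ at one of these times, then $x_j$ is within $\eta$ of $p$ at that time. It is therefore within $\epsilon-\eta$ of $p$ at the other time, and $i$ hears $j$ then too.

Consequently, if $s\leq t<T_l$ and $D$ is $\delta$-high at times $t+1,\ldots,T_l$, then $\N_i(t)$ is the set in \eqref{last} for all $i\in D$, and $\Phi(\bar z(t))=\Phi(z(t))$. This contradicts Lemma~\ref{lemma:backward} for $D$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Thm:sufficient}]
Cases (i) and (ii) are Lemma~\ref{lemma:convergence} with $K=\{g\}$ and $\gamma_i(t)=g$. For (iii), note that $\max_j\norm{x_j(t)-g}$ is nonincreasing and that $i\in\N_i(t)$. Hence
\begin{align*}
\norm{x_i(t+1)-x_i(t)}&\leq\norm{\bar x_i(t)-x_i(t)}+(1-\alpha_i(t))\norm{g-\bar x_i(t)}\\
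&\leq(1-1/n)\epsilon+(1-\alpha_i(t))\max_j\norm{x_j(0)-g},
\end{align*}
and (ii) applies.
\end{proof}

We turn to the counterexamples, beginning with the simplest one.

\begin{proof}[\bf Proof of Theorem~\ref{Thm:example}]
Number the leaders modulo $4$ so that $i-1$ is the social neighbor of $i$. All degrees not mentioned equal one. In a preliminary step, leader $3$ has degree $0$. Phases $k=0,1,\ldots$ follow, and phase $k$ has $k+8$ steps. Leader $k$ has degree $0$ throughout phase $k$, and leader $k+2$ has degree $1/2$ in its first step. This gives the stated densities. Put
$$m_k=3/2-\sum_{\tau=7}^{k+6}(\tau+2)2^{-\tau}\geq3/2-10/64>5/4.$$
We show that phase $k$ starts with $x_{k+3}=0$ and $x_k,x_{k+1},x_{k+2}\in[m_k,7/4]$, which proves the theorem. This holds for $k=0$.

Assume it for $k$. After the first step of the phase, leaders $k,\ldots,k+3$ have opinions
$$0,\qquad y=(x_k+x_{k+1})/2,\qquad(x_{k+1}+x_{k+2})/4,\qquad0.$$
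Let $D_1$ be the opinion of $k+1$ minus that of $k+2$, and $D_2$ the opinion of $k+2$ minus that of $k+3$. Then $0\leq D_1\leq21/16-5/16=1$ and $0\leq D_2\leq7/8$. For the rest of the phase, leader $k+1$ hears only itself and stays at $y\geq m_k$. The gaps evolve by
\begin{equation}\label{gaps}
(D_1,D_2)\mapsto\big(D_1/2,\ (D_1+D_2)/2\big)
\end{equation}
and remain in $[0,1]$. After $\tau=k+7$ such steps, $D_1+D_2\leq(\tau+2)2^{-\tau}$. So leaders $k+1,k+2,k+3$ end the phase in $[m_{k+1},7/4]$, and leader $k$ ends it at $0$.
\end{proof}

On a general graph, further edges may join the vertices of an obstruction, and the constructions have to work whatever these edges are. Let $d=1$ and $g=0$, and let $U$ be the vertex set of the obstruction, so that $n\geq|U|\geq3$. Leaders outside $U$ start at $0$ and always have degree $0$. Leaders in $U$ will have thresholds at most $1$ and opinions in $(2,6]$, so they hear nobody outside $U$.

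From a configuration $x\in(2,6]^U$, the degrees $\alpha_i=x_i'/\bar x_i$ lead in one step to any configuration $x'\leq\bar x$. Call $\bar x_i-x_i$ the \emph{lift} of $i$. We use two moves.
\begin{itemize}
\item \emph{Drop.} If all lifts are nonnegative, any configuration $x'\leq x$ can be reached in one step. A leader lowered by at least $1/2$ has degree at most $11/12$ in that step.
\item \emph{Slide.} Let a configuration depend affinely on a parameter $\theta$ in a compact interval. Suppose that each leader either has constant opinion and zero lift, or has lift bounded below by a positive constant. Then sufficiently small increments of $\theta$ lead from one end to the other in finitely many steps.
\end{itemize}
Put $a_0=0$ and $a_j=1+n^{-1}+\cdots+n^{1-j}$. Then $a_1=1$, $a_j<3/2$, $a_{j+l}\leq a_j+a_l$, and
$$a_j-a_{j-1}=n^{1-j},\qquad a_l-a_j<n^{1-j}/(n-1)\quad\text{for } l>j.$$
Leaders $u_0,u_1,\ldots$ form a \emph{staircase} of scale $\theta$ from $y$ if $u_j$ has opinion $y-\theta a_j$. Suppose that $u_j$ hears an earlier member of the staircase, and that every leader below $u_j$ that it hears belongs to the staircase. There are at most $n-2$ such leaders, so
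\begin{equation}\label{lift}
\text{the lift of $u_j$ is at least }\ \frac{\theta n^{1-j}}{n}\Big(1-\frac{n-2}{n-1}\Big)=\frac{\theta n^{-j}}{n-1}.
\end{equation}

\begin{lemma}\label{lemma:cycle}
Assume that a cycle of $G$ splits into consecutive blind paths, and let all thresholds be $1$. There are initial opinions and persistent degrees for which no opinion on the cycle converges.
\end{lemma}

\begin{proof}
Let $U$ be the vertex set of the cycle, and mark the endpoints of the blind paths. For a marked vertex $h$, list the cycle backward as $v_0=h,v_1,\ldots,v_r$, so that $(v_j,v_{j-1})\in E$. Let $v_q$ be the next marked vertex. None of $v_1,\ldots,v_q$ is a social neighbor of $h$, so $q<r$. The edge $(v_{q+1},v_q)$ ends a blind path and is therefore one-way.

For $y\in(5,6]$ and $\theta\in(0,1]$, define the configuration $X_h(y,\theta)$ as follows. Leaders $v_0,\ldots,v_q$ form a staircase of scale $\theta$ from $y$, and leaders $v_q,\ldots,v_r$ form a staircase of scale $1$ from $y'=y-\theta a_q$.

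For $j\leq q<l$, the distance between $v_j$ and $v_l$ exceeds $1$ unless $(j,l)=(q,q+1)$, and $(v_q,v_{q+1})$ is not an edge. So no $v_j$ with $j\leq q$ hears any $v_l$ with $l>q$. In particular, $h$ hears only itself. Every other $v_j$ hears $v_{j-1}$, and \eqref{lift} applies to it, in the first staircase if $j\leq q$ and in the second if $j>q$. We can thus slide from $X_h(y,1)$ to $X_h(y,\theta)$ for any $\theta\in(0,1)$.

In $X_{v_q}(y',1)$, the $l$th vertex after $v_q$ has opinion at most $y'-a_l$, by subadditivity of $(a_j)$. Hence $X_{v_q}(y',1)\leq X_h(y,\theta)$, and we drop to $X_{v_q}(y',1)$. This lowers each of $v_0,\ldots,v_{q-1}$ by at least $1$.

Start with $y=6$ and repeat, choosing the values of $\theta$ so that the losses $y-y'$ sum to less than $1$. All opinions in $U$ stay in $(2,6]$. Each leader in $U$ is lowered by at least $1$ in infinitely many drops. So its degrees are persistent and its opinion does not converge.
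\end{proof}

\begin{lemma}\label{lemma:pair}
Assume that $h$ and $h'$ form a blind pair. Give them threshold $1/n$, and give all other leaders threshold $1$. There are initial opinions and persistent degrees for which $x_h(t)$ and $x_{h'}(t)$ do not converge.
\end{lemma}

\begin{proof}
Choose shortest blind paths
$$P=(h',w',\ldots,h)\quad\text{and}\quad P'=(h,w,\ldots,h'),$$
and let $U$ be the union of their vertex sets. The paths may share inner vertices. By blindness, no edge joins $h$ and $h'$, $w$ is not on $P$, and $w'$ is not on $P'$. So $h,h',w,w'$ are distinct. Since $P$ is blind and $P'$ is shortest, $w$ is the only social neighbor of $h$ in $U$. Likewise, $w'$ is the only social neighbor of $h'$ in $U$.

List the vertices of $P$ in reverse order, followed by the remaining vertices of $P'$ in reverse order. This gives $v_0=h,v_1,\ldots,v_r,v_{r+1}=w$. For $j\geq1$, the \emph{parent} of $v_j$ is its successor on $P$ if $v_j$ lies on $P$, and its successor on $P'$ otherwise. The parent is a social neighbor of $v_j$ and comes earlier in the list. Only $v_1$ has parent $h$. Also $h'=v_q$ for some $2\leq q\leq r$, and its parent is $w'=v_{q-1}$.

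For $y\in(5,6]$, let $X_h(y,\theta)$ be the staircase $v_0,\ldots,v_{r+1}$ of scale $\theta\leq1$ from $y$. Define $X_{h'}(y,\theta)$ in the same way, with the roles of the two paths exchanged. In $X_h(y,\theta)$ every $v_j$ with $j\geq1$ hears its parent. Indeed, the distance is $\theta$ for $v_1$, it is $\theta n^{1-q}\leq1/n$ for $h'$, and it is less than $1/2$ for the others. We pass from $X_h(y,1)$ to $X_{h'}(y',1)$, with $y-y'>0$ as small as we wish, in three stages.

\emph{Stage 1.} Fix $\theta_1$ with $\theta_1a_r<1/n<\theta_1a_{r+1}$. For $\theta\in[\theta_1,1]$, leader $h$ does not hear $w$, so it has zero lift, while \eqref{lift} applies to all others. Slide to $X_h(y,\theta_1)$.

\emph{Stage 2.} For $0<\theta\leq\theta_1$, let $Y(\theta)$ agree with $X_h(y,\theta)$, except that
$$x_w=\begin{cases}y-\theta a_r-1&\text{if } P'=(h,w,h'),\\ y-1/n-1&\text{otherwise.}\end{cases}$$
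In the first case $v_r=h'$, and $h'$ is the only other leader within distance $1$ of $w$. Then $w$ hears $h'$ and has lift $1/2$, and $h'$ does not hear $w$. In the second case, $w$ is farther than $1$ from all others, and has constant opinion and zero lift. In both cases no other leader hears $w$. So $h$ has zero lift and \eqref{lift} applies to $v_1,\ldots,v_r$. Since $\theta_1a_{r+1}<1$, we can drop to $Y(\theta_1)$. Then slide to $Y(\theta_2)$, with $\theta_2>0$ as small as we wish.

\emph{Stage 3.} Let $y'=y-\theta_2a_q$, the present opinion of $h'$. We check that $X_{h'}(y',1)\leq Y(\theta_2)$. A leader other than $h'$ and $w$ has opinion above $y'-1/n$ in $Y(\theta_2)$ and at most $y'-1$ in $X_{h'}(y',1)$. If $P'=(h,w,h')$, then $w$ has index $1$ in the list for $h'$, and its opinion is $y'-1$ in both configurations. Otherwise its index is at least $2$, and its new opinion is at most $y'-1-1/n<y-1-1/n$. So we can drop to $X_{h'}(y',1)$. This lowers every leader in $U\setminus\{h',w\}$ by at least $1/2$.

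Start with $y=6$ and alternate the roles of $h$ and $h'$, with losses $y-y'$ that sum to less than $1$. The sets $\{h',w\}$ and $\{h,w'\}$ are disjoint, so every leader in $U$ is lowered by at least $1/2$ in infinitely many drops. Its degrees are therefore persistent and its opinion does not converge.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Thm:graphs}]
Lemma~\ref{lemma:convergence}(a), with $K=\{g\}$ and $\gamma_i(t)=g$, shows that (iii) implies (i). Clearly (i) implies (ii). A one-way cycle splits into blind paths of one edge each. Hence Lemmas~\ref{lemma:cycle} and~\ref{lemma:pair} show that (ii) implies (iii), and they give the statements on the thresholds.
\end{proof}

\section{The follower group model}
Followers do not affect leaders, so the leaders act on them as moving targets. Equation \eqref{follower} has the form of the recursion in \eqref{moving} on $F$, with
$$\alpha_i(t)=1-\beta_i(t)\quad\text{and}\quad\gamma_i(t)=\sum_{k:\,\beta_i^k(t)>0}\frac{\beta_i^k(t)}{\beta_i(t)}\,\bar x_i^{L_k}(t).$$
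When $\beta_i(t)=0$, the value of $\gamma_i(t)$ is irrelevant, and we take it in $K$.

\begin{proof}[\bf Proof of Theorem~\ref{Thm:followers}]
Let $K$ be the convex hull of the targets for the first conclusion, and let $K=\{\sum_k\lambda_kg_k\}$ for the second. Every leader converges to its target, so $\dist(\gamma_i(t),K)\to0$ in both cases. The degrees $\alpha_i(t)$ are persistent by assumption. Cases (a) and (c) now follow from Lemma~\ref{lemma:convergence}.

In case (b), let $\epsilon$ be the common threshold. Every individual that follower $i$ hears is within $\epsilon$ of $x_i(t)$, and $i\in\N_i^F(t)$. Hence
$$\norm{x_i(t+1)-x_i(t)}\leq(1-\beta_i(t))\Big(1-\frac1{|F|}\Big)\epsilon+\beta_i(t)\epsilon=\epsilon-\frac{(1-\beta_i(t))\,\epsilon}{|F|},$$
and Lemma~\ref{lemma:convergence}(b) applies.

It remains to show that (b) can fail without a common threshold. Let $d=1$ and take one leader resting at its target $0$. Number four followers modulo $4$, and let the social neighbors of $i$ be follower $i-1$ and the leader. Even followers have threshold $1$ and start at $3/2$. Odd followers have threshold $2$ and start at $0$. All opinions remain in $[0,3/2]$, so odd followers always hear both of their social neighbors.

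Suppose that $x_1,x_3\leq3/20$ and $x_0,x_2\geq5/4$, and write $y=x_0$. Keep $\beta_3=9/10$ and $\beta_0=0$. Then $x_3$ stays at most $3/20$, so follower $0$ hears only itself and stays at $y$. Meanwhile, proceed as follows.
\begin{enumerate}
\item While $x_1\leq y/2$, we have $\bar x_1^F\in[y/2,3y/4]$. So degrees $\beta_1\leq1/3$ move follower $1$ to $y/2$ and hold it there. With $\beta_2=0$, follower $2$ then hears follower $1$ and approaches $y/2\leq3/4$.
\item Once $x_2\leq1$, follower $2$ hears the leader. Take $\beta_2=9/10$ for one step, still holding follower $1$ at $y/2$.
\item The gaps $x_0-x_1$ and $x_1-x_2$ now lie in $[0,1]$. With $\beta_1=\beta_2=0$, they evolve by \eqref{gaps}. Wait until $x_2\geq y-\eta$, where $\eta>0$ is as small as we wish.
\item Take $\beta_1=9/10$ and $\beta_2=0$ for one step. Then $x_1\leq3/20$ and $x_2\geq y-\eta$.
\end{enumerate}
Repeat with all indices shifted by two, choosing the values of $\eta$ to sum to less than $1/4$. Every follower has degree $9/10$ infinitely often, and no degree exceeds $9/10$. Yet at every time some follower has opinion at least $5/4$.
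\end{proof}

\end{document}
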